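# Limits of Implicit Regularization for Weight Normalization in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) trains the scale and the direction of a parameter separately. In overparametrized least squares, Wu et al. [2020] proved that training the scale slowly, or holding it fixed at first, brings the solution close to the one of minimum norm. Their experiments showed the same effect for the nuclear norm in matrix sensing. We prove that the guarantee does not extend to matrices, even up to a constant factor. For every $K$ we construct an open set of $4\times4$ sensing problems whose rank-one ground truth is the unique minimum nuclear norm solution, and on which WN converges to an interpolant with $K$ times that norm. This happens from every invertible initial direction, with an initial scale that may be as close to optimal as desired, however slowly the scale is trained. The result covers constant stepsizes, two-phase schedules, and decay like $t^{-\alpha}$ for any prescribed $\alpha<1$, in both continuous and discrete time.

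## 1 Introduction

An overparametrized model can fit its data in many ways, and the training algorithm decides which fit is returned. Weight normalization [Salimans and Kingma, 2016] influences this choice by giving the norm of the weights its own variable $g$ and its own learning rate. For least squares, Wu et al. [2020] found an invariant that measures the effect. If $c$ is the ratio of the scale stepsize to the direction stepsize, the part of the direction that the data cannot see is multiplied by $\exp((g_0^2-g_t^2)/2c)$. When $g_0$ is below the minimum norm $g^*$, a small $c$ therefore gives nearly the minimum norm solution. A long first phase with $c=0$ does the same. Chou et al. [2024] proved an analogue for the $\ell_1$ norm in diagonal linear networks.

Wu et al. [2020, Appendix F.2] also applied the method to matrix sensing, writing $X=gWW^\top$ with $\|W\|_F=1$. In their experiments it came close to the minimum nuclear norm over a wide range of $g_0$, especially with two phases. There is a good reason to expect a general theorem. The scale $g$ is exactly the nuclear norm of $X$, and at fixed $g$ the flow solves the convex problem of minimizing the loss at that norm (Lemma 2.2). Raising $g$ slowly should then trace the regularization path and stop at $g^*$.

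We show that this reasoning fails, and that the resulting error is unbounded.

**Our Contributions.** We construct sensing problems on which the WN flow fits the data exactly, but exceeds the minimum nuclear norm by any prescribed factor and puts almost no mass on the ground truth (Theorem 2.7). The ground truth has rank one and is recovered by nuclear norm minimization. A preference for low rank, which accounts for the known counterexamples without normalization, therefore cannot account for this one.

The problems form an open set, and every invertible $W_0$ is affected. One may set $g_0=0.99g^*$ and solve the constrained convex problem as accurately as one likes before releasing the scale. The conclusion also holds for both discrete algorithms of Wu et al., with a direction stepsize that need not shrink with $c$ (Theorem 3.1).

The mechanism is a delay. Early in training two singular values of $W$ decay exponentially, and their singular vectors later rotate toward the ground truth. A slower scale gives these singular values more time to recover, but lengthens their decay in the same proportion.

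### 1.1 Setup

Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ for symmetric $d\times d$ matrices $A_i$, and let $\mathcal A^*v=\sum_i v_iA_i$. A *problem* is a pair $(\mathcal A,x)$, with ground truth $X^*=xx^\top$ and labels $y=\mathcal A(X^*)$. A *minimum nuclear norm solution* minimizes $\|X\|_*=\operatorname{tr}X$ over $X\succeq0$ with $\mathcal A(X)=y$. We write $g^*$ for its norm. The objective is

$$f(W,g)=\tfrac12\|\mathcal A(gWW^\top)-y\|^2,\qquad W\in\mathbb R^{d\times d},\quad \|W\|_F=1 .$$

Throughout, we use the notation

$$X=gWW^\top,\qquad r=y-\mathcal A(X),\qquad \mu=\langle\mathcal A^*r,WW^\top\rangle,\qquad S=\mathcal A^*r-\mu I .$$

Note that $\langle SW,W\rangle=0$.

**Weight normalization (WN).** This is gradient descent on $f(V/\|V\|_F,g)$ from $V_0=W_0$, with stepsize $\eta$ for $V$ and $\gamma_n$ for $g$. We put $W_n=V_n/\|V_n\|_F$.

**Reparametrized projected gradient descent (rPGD).** This takes a Euclidean gradient step on $f(W,g)$ with the same stepsizes, and then rescales $W$ to unit norm [Wu et al., 2020, Algorithm 3].

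## 2 Continuous Time Analysis

With $\gamma_n=\eta c_{n\eta}$ and $\eta\to0$, both algorithms become the *WN flow*

$$\dot W=2gSW,\qquad \dot g=c_t\mu,\qquad\text{along which}\qquad \dot f=-4g^2\|SW\|_F^2-c_t\mu^2. \tag{1}$$

**Condition 2.1 (Stepsizes).** Fix $\alpha\in[0,1)$. A bounded schedule $c_t\ge0$ is *admissible* if $t^\alpha c_t$ is nondecreasing and not identically zero on $(0,\infty)$.

Constant schedules, two-phase schedules $c\,\mathbf 1_{\{t>T_1\}}$ with any $T_1$, and $c(1+t)^{-\alpha'}$ with $0\le\alpha'\le\alpha$ are all admissible.

We begin with two general facts. The first says that a fixed-scale phase does what it is meant to do.

**Lemma 2.2 (Fixed scale).** *If $c\equiv0$, $g_0>0$ and $W_0$ is invertible, then $W_t$ converges to a global minimizer of $f(\cdot,g_0)$.*

The second plays the part of the least squares invariant. Let $\tau(W)$ be the product of the three largest singular values of $W$, so that $\tau(W)=0$ exactly when $\operatorname{rank}W\le2$. Let $\Lambda(B)$ be the sum of the three largest eigenvalues of a symmetric matrix $B$.

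**Lemma 2.3 (Rate of $\tau$).** *If $I+B\succeq0$, then $\tau((I+B)W)\le e^{\Lambda(B)}\tau(W)$. Along the flow, for $t\ge t_0$,*

$$\tau(W_t)\le\tau(W_{t_0})\exp\int_{t_0}^t\Lambda(2g_uS_u)\,du .$$

**A Concrete Example.** Fix $K\ge1$ and $\varepsilon\in(0,1/2)$, and put

$$\delta=\frac{\varepsilon}{24},\qquad\theta=\frac\delta8,\qquad\beta=\frac{\delta}{100\sqrt K},\qquad\bar g=3+\beta^{-2}.$$

Let $d=4$, $m=7$ and $x=e_1$. For a large parameter $M$, define on symmetric matrices

$$\mathcal A(X)=X_{11}\,y+\begin{pmatrix}X_{44}-(M-1)(X_{22}+X_{33})\\ MX_{22}\\ MX_{12}\\ 2\beta MX_{23}\\ MX_{14}\\ MX_{24}\\ MX_{34}\end{pmatrix},\qquad y=\begin{pmatrix}1-6\delta\\ \delta\\ 2\\ \theta\\ 0\\0\\0\end{pmatrix}. \tag{2}$$

Informally, training has three stages.

1. The entry $X_{44}$ fits the first label slightly more cheaply than $X_{11}$ does, so it receives almost all of the trace. The first measurement pushes $X_{22}$ and $X_{33}$ down, while the third holds $X_{12}$ near $2/M$. This squeezes $X$ to rank two at a rate of order $M$. Its kernel is close to $\operatorname{span}(e_2,e_3)$.
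2. The second measurement raises $X_{22}$ to $\delta/M$. The kernel rotates until its overlap with $e_1$ is independent of $M$. Increasing $X_{11}$ now requires a third singular value, whose growth rate is bounded independently of $M$.
3. The fourth label is fitted through $X_{23}$ instead. At rank two this makes $MX_{33}$ large, and the first measurement forces $X_{44}$ to be equally large.

To make this precise, we study the points near which a slow trajectory can linger. For problem (2), or one close to it, let $\Omega$ be the set of $X\succeq0$ satisfying

$$\operatorname{tr}X\ge\varepsilon/2,\qquad\|r\|\le1, \tag{3}$$

$$\operatorname{tr}X\le\bar g,\qquad X_{11}\le1/4,\qquad X_{44}\ge\varepsilon/4,\qquad MX_{22}+r_1\ge\delta/2. \tag{4}$$

**Definition 2.4.** A *rest state* of problem (2) is a triple $(X,v,\nu)$ with $X\in\Omega$, $\operatorname{rank}X\le2$, $\|v\|=1$, $\nu\ge0$, $r=\|r\|v$ and $(\mathcal A^*v-\nu I)X=0$.

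Thus $X$ is stationary for the flow at fixed scale. The vector $v$ records the direction of the residual even when $r=0$.

**Lemma 2.5 (Stationary points).** *There is a constant $C$, depending only on $\varepsilon$ and $K$, such that the following holds for all large $M$. Every rest state has $\nu>0$ and $\operatorname{rank}X=2$. With $\pi=v/\nu$ and $Y=\mathcal A^*\pi-I$, we have $r=\mu\pi$ and $S=\mu Y$, and:*

*(a) The inequalities (4) are strict, $X_{11}<1/(2K)$, $1\le\|\pi\|<C$, and $\Lambda(Y)<C$.*

*(b) If $g\le1-\varepsilon/2$, then $\Lambda(S)<-\delta M$.*

*(c) If $\|r\|\le\theta/4$, then $g>2K$.*

*(d) $\|\mathcal A(BX+XB)\|^2>2\langle S,BXB\rangle$ for every symmetric $B$ with $BX\neq0$.*

*Moreover, for $g\in[\varepsilon/2,1-\varepsilon/2]$, every global minimizer of $f(\cdot,g)$ gives a rest state with $\mu>0$ and $\|r\|<1$.*

Part (d) says that rest states are stable under perturbations that preserve the rank. Since $C$ does not depend on $M$, we may now fix $M$ so large that also

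$$\varepsilon\delta M\ge32\,\bar g\,C\,(J+1),\qquad J=\int_1^\infty\exp\Big(-\frac{\varepsilon\,(u^{1-\alpha}-1)}{16C^2}\Big)\,du<\infty. \tag{5}$$

For $\kappa>0$ and a problem near (2), define the *tube*

$$\mathcal T=\big\{(W,g):\ X\in\Omega,\quad \mu>0,\quad \Psi\le\kappa,\quad \tau(W)\le\kappa^2\big\},\qquad\Psi=\|SW\|_F/\mu .$$

The next lemma implies that a slow trajectory can leave the tube only through growth of $\tau$.

**Lemma 2.6 (Tube).** *There is $\kappa\in(0,1)$ such that, for every problem within distance $\kappa$ of (2), every point of $\mathcal T$ satisfies:*

*(a) The inequalities (4) hold with slack at least $\kappa$, $X_{11}\le1/(2K)$, $\mu/2\le\|r\|\le C\mu$, and $\Lambda(S)\le C\mu$.*

*(b) If $g\le1-\varepsilon/2$, then $\Lambda(S)\le-\delta M$.*

*(c) If $\|r\|\le\theta/4$, then $g\ge2K$.*

*(d) If $\Psi\ge\kappa/2$, then $\frac{d}{dt}\log\Psi\le-\kappa$ along (1), for every ratio $c\in[0,\kappa^2]$.*

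We can now state the main result.

**Theorem 2.7 (WN flow solution).** *For every $K\ge1$, $\varepsilon\in(0,1/2)$ and $\alpha\in[0,1)$, there is a nonempty open set $\mathcal U$ of problems with $d=4$ and $m=7$, each of which has the following properties.*

**Part I.** *The rank-one matrix $X^*$ is the unique minimum nuclear norm solution.*

**Part II.** *For every invertible $W_0$ and every $g_0\in[\varepsilon g^*,(1-\varepsilon)g^*]$, there is $\bar c>0$ such that, for every admissible schedule with $\sup_tc_t\le\bar c$, the WN flow converges and*

$$\mathcal A(X_\infty)=y,\qquad\|X_\infty\|_*\ge K\|X^*\|_*,\qquad\langle X_\infty,X^*\rangle\le\|X^*\|_F^2/K. \tag{6}$$

*One $\bar c$ serves for any compact set of such $(\mathcal A,x,W_0,g_0)$.*

The proofs are in Appendices A–C. Because $\mathcal U$ is open, it has positive probability when the sensing matrices and $x$ are Gaussian.

The size of $c$ is meaningful only relative to the size of the labels. Rescaling gives a statement that includes equal stepsizes, with or without a first phase.

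**Corollary 2.8.** *Fix also $c_{\max}>0$ and a compact set of invertible initial directions. Then $\mathcal U$ can be chosen so that Part II holds for these directions with $\bar c=c_{\max}$.*

Fast decay is no remedy. By (1) and Cauchy–Schwarz, $|g_t-g_0|^2\le f(W_0,g_0)\int_0^\infty c_u\,du$. If $c_t=c(1+t)^{-\alpha}$ with $\alpha>1$ and $c$ small, the scale therefore stays bounded away from $g^*$, and the loss does not tend to zero.

## 3 Discrete Time Analysis

Discretization errors might be expected to restore the small singular values. They do not, because both algorithms update the direction multiplicatively:

$$W_{n+1}=\frac{(I+2\eta_ng_nS_n)W_n}{\sqrt{1+4\eta_n^2g_n^2\|S_nW_n\|_F^2}},\qquad g_{n+1}=g_n+\gamma_n\mu_n. \tag{7}$$

Here $\eta_n=\eta/\|V_n\|_F^2$ for WN, and $\eta_n=\eta/(1+2\eta g_n\mu_n)$ for rPGD.

**Theorem 3.1 (WN and rPGD solutions).** *Take a problem and an initialization as in Theorem 2.7. There are $\bar c,\bar\eta>0$ such that, for every $\eta\in(0,\bar\eta]$ and every admissible schedule with $\sup_tc_t\le\bar c$, both WN and rPGD with $\gamma_n=\eta c_{n\eta}$ converge to a matrix satisfying (6).*

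The proof is in Appendix D. The threshold $\bar\eta$ does not depend on the schedule. With $\eta$ fixed, the failure persists as the scale stepsize tends to zero or the first phase grows without bound.

## 4 Discussion

**Limitations.** This is a worst-case result with ill-conditioned measurements. It does not contradict the experiments of Wu et al. [2020], but shows that a theorem explaining them needs assumptions on $\mathcal A$. The example depends on $\varepsilon$ and $\alpha$, and the thresholds $\bar c,\bar\eta$ come from compactness. We make no claim about the borderline exponent $\alpha=1$, or about the variants that give each column of $W$ its own scale.

**Related Work.**

*Implicit regularization in matrix factorization.* Gunasekar et al. [2017] conjectured that gradient flow on $UU^\top$ from vanishing initialization minimizes the nuclear norm, and proved this for commuting measurements. Li et al. [2018] proved recovery under restricted isometry. The closest negative results are the completion problems of Razin and Cohen [2020], where all norms diverge, and of Li et al. [2021], which refute the conjecture. Both concern unnormalized factorizations, and in both the algorithm gives up norm in exchange for lower rank. In our example the initialization is of the same order as the solution, the norm is a controlled variable, and the missed solution is best in both rank and norm.

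*Normalization methods.* The guarantees of Wu et al. [2020] and Chou et al. [2024] rest on conserved quantities, and Vega et al. [2026] describe the vector case as a time-warped mirror flow. Diagonal networks correspond to commuting $A_i$, so our theorem shows that this line of results cannot be extended to all measurements. Wei et al. [2025] prove linear convergence for a different matrix normalization under restricted isometry. Hou et al. [2025] observe a strong low-rank bias in a factorization with Frobenius norm constraints.

*Slow passage and delay.* The tube is a form of slow-manifold tracking [Fenichel, 1979], and the failure is a delayed loss of stability in the sense of Neishtadt [1987]. Logarithms of small coordinates also act as a memory in diagonal networks [Berthier, 2023; Pesme and Flammarion, 2023]. There each memory stays with its coordinate, whereas our construction moves it from one direction to another. Lemma 2.3 is the standard compound matrix estimate [Muldowney, 1990], and Lemma 2.2 uses an escape argument in the spirit of Chizat and Bach [2018].

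## A Proofs of Lemmas 2.2 and 2.3

**Proof of Lemma 2.2.** A gradient trajectory of a real-analytic function that stays in a compact subset of its domain converges to a critical point [Łojasiewicz, 1984]. Applied to $V\mapsto f(V/\|V\|_F,g_0)$, this shows that $W_t$ converges, and hence $S_t\to S_\infty$.

Suppose $\lambda_{\max}(S_\infty)>0$. Choose $a\in(0,\lambda_{\max}(S_\infty))$ such that $N=S_\infty-aI$ is invertible. Choose $t_1$ such that $\|S_t-S_\infty\|\le\|N^{-1}\|^{-1}$ for $t\ge t_1$. The equation for $W$ in (1) is linear, so $W_{t_1}$ is invertible. There is therefore a vector $b$ for which $u_t=W_tb$ has $q=u^\top Nu>0$ at time $t_1$. For $t\ge t_1$,

$$\dot q=4g_0\big(\|Nu\|^2+\langle Nu,(S_t-S_\infty)u\rangle+aq\big)\ge4g_0a\,q .$$

This contradicts $\|u_t\|\le\|b\|$, so $S_\infty\preceq0$.

Let $Z\succeq0$ have trace $g_0$. By convexity, the loss at $Z$ exceeds the loss at $X_\infty$ by at least $-\langle S_\infty,Z-X_\infty\rangle=-\langle S_\infty,Z\rangle\ge0$. ∎

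**Proof of Lemma 2.3.** The number $\tau(W)$ is the operator norm of the third exterior power of $W$, so $\tau$ is submultiplicative. Also $\tau(I+B)=\prod_{i\le3}(1+\lambda_i(B))\le e^{\Lambda(B)}$. For the flow, apply this to the Euler products of the linear equation $\dot W=2g_tS_tW$ and pass to the limit. ∎

## B Proof of Lemma 2.5

In this appendix $O(\cdot)$ and $o(1)$ refer to $M\to\infty$, with bounds depending only on $\varepsilon$ and $K$. Write $p=X_{11}$ and $Q=MX_{22}$. By (2),

$$r_1=1-6\delta-g+6\delta p+M(X_{22}+X_{33}). \tag{8}$$

On $\Omega$ we also have $MX_{12}=2(1-p)-r_3\in[1/2,3]$.

### B.1 Block structure

Let $H=\mathcal A^*v-\nu I$. Taking the trace of $HX=0$ gives $\mu=\|r\|\nu$, so $\|r\|H=S=O(M)$. Separate the fourth coordinate:

$$X=\begin{pmatrix}X'&b\\ b^\top&X_{44}\end{pmatrix},\qquad H=\begin{pmatrix}H'&h\\ h^\top&v_1-\nu\end{pmatrix},\qquad h=\tfrac M2(v_5,v_6,v_7)^\top .$$

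The last three coordinates of $r=\|r\|v$ give $b=-2\|r\|h/M^2$. The upper right block of $HX=0$ then reads

$$\big(X_{44}I-2\|r\|H'/M^2\big)h=0 .$$

This matrix is $X_{44}I+O(1/M)$, with $X_{44}\ge\varepsilon/4$. Hence $h=b=0$, and the lower right block gives $v_1=\nu$. Thus $r_1=\mu$, $H'X'=0$, and

$$H'=\begin{pmatrix}\langle v,y\rangle-\nu&Mv_3/2&0\\ Mv_3/2&M(v_2-\nu)&M\beta v_4\\ 0&M\beta v_4&-M\nu\end{pmatrix}. \tag{9}$$

So far we have used neither the rank of $X$ nor the sign of $\nu$.

Since $\operatorname{rank}X\le2$ and $X_{12},X_{44}>0$, the rank is exactly two and

$$X=X_{44}e_4e_4^\top+\tfrac QM\xi\xi^\top,\qquad\xi=(\sigma,1,z,0)^\top,\qquad\sigma Q\in[1/2,3].$$

Put $s=\sigma^2/M$ and $\omega=1+4\sigma/M-\delta s$.

Suppose $\nu=0$. Then $r_1=0$, so (4) gives $Q\ge\delta/2$. Hence $\sigma=O(1)$ and $\omega>0$. The third, second and first rows of $H\xi=0$ give in turn $v_4=0$, $v_2=-\sigma v_3/2$ and $\omega v_3=0$. So $v=0$, a contradiction.

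Thus $\nu>0$, and we have $r=\mu\pi$, $S=\mu Y$, $\pi_1=1$ and $0\le\mu\le1$. Let $\phi=\langle\pi,y\rangle-1$. The equation $Y\xi=0$ says that

$$\pi_2=1-z^2+\phi s,\qquad\pi_3=-2\phi\sigma/M,\qquad\pi_4=z/\beta. \tag{10}$$

Substituting into (9) gives

$$Y=\phi\,kk^\top-M\,ll^\top,\qquad k=e_1-\sigma e_2,\quad l=e_3-ze_2. \tag{11}$$

The second and fourth coordinates of $r=\mu\pi$, and the definition of $\phi$, give

$$Q+\mu\pi_2=(1-p)\delta,\qquad(\mu+2\beta^2Q)\pi_4=(1-p)\theta, \tag{12}$$

$$\phi\,(1+4\sigma/M)=-6\delta+\delta\pi_2+\theta\pi_4. \tag{13}$$

In particular $\pi_4>0$ and $z>0$.

### B.2 Part (a)

*Case I: $Q\ge\delta/4$.* Then $\sigma\le12/\delta$, so $s=O(1/M)$ and $\omega=1+O(1/M)$. By (12), $z\le\theta/(2\beta Q)\le1/(4\beta)$. Equations (10) and (13) give $\phi\omega=-5\delta-\delta z^2+\theta z/\beta$, so $\phi=O(1)$. It follows that $\pi=O(1)$ and $\pi_2\le1+o(1)$. By (11), $\Lambda(Y)\le|\phi|(1+\sigma^2)=O(1)$.

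*Case II: $Q<\delta/4$.* By (4), $\mu\ge\delta/4$, so $\|\pi\|\le4/\delta$. By (12), $0<\pi_2\le4$ and $\pi_4\le1/2$. Then (13) gives

$$\phi\,(1+4\sigma/M)<-3\delta/2 .$$

So $\phi<0$ and $Y\preceq0$. Now (10) gives $\pi_2\le1$ and $|\phi|s<1$. Therefore

$$\tfrac32\delta s<1+4\sigma/M=1+4\sqrt{s/M},$$

which implies $\omega>0$ and $s=O(1)$.

In both cases $p=(\sigma Q)\sqrt{s/M}=o(1)$, $Q\le\delta+|r_2|\le2$, and $z\le1/(4\beta)$. By (8),

$$g=1-6\delta(1-p)-\mu+Q(1+z^2)<\bar g. \tag{14}$$

Finally, $X_{44}=g-o(1)>\varepsilon/4$, and $Q+\mu=(1-p)\delta+\mu(1-\pi_2)\ge\delta-o(1)$. This proves (a).

### B.3 Parts (b) and (c)

If $g\le1-\varepsilon/2=1-12\delta$, then (8) gives $\mu\ge6\delta$. By (12), $\pi_2\le1/6$ and $z\le1/48$, so (10) gives $\phi s\le-1/2$. Hence $Y\preceq0$, and for $u=u_2e_2+u_3e_3$,

$$u^\top Yu\le-M\big(\tfrac12u_2^2+(u_3-zu_2)^2\big)\le-\tfrac M4\|u\|^2 .$$

Two of the four eigenvalues of $Y$ are therefore at most $-M/4$. So $\Lambda(S)\le-\mu M/4<-\delta M$, proving (b).

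If $\|r\|\le\theta/4$, then $Q\le2\delta$ and $2\beta zQ=(1-p)\theta-r_4\ge\theta/2$. By (14),

$$g\ge\frac{(zQ)^2}{Q}\ge\frac{\theta^2}{32\beta^2\delta}=\frac{10^4K}{2048\,\delta}>2K,$$

proving (c).

### B.4 Part (d)

Let $\Delta=BX+XB$ and $a=\mathcal A(\Delta)$. We have $\Delta\ne0$, because $\langle\Delta,B\rangle=2\operatorname{tr}(BXB)>0$. Since $Xk=Xl=0$,

$$k^\top\Delta k=k^\top\Delta l=l^\top\Delta l=0. \tag{15}$$

By (2), $M\Delta_{22}=a_2-\delta\Delta_{11}$ and $M\Delta_{12}=a_3-2\Delta_{11}$. The equation $k^\top\Delta k=0$ becomes

$$\omega\Delta_{11}=(2\sigma a_3-\sigma^2a_2)/M. \tag{16}$$

Suppose $a=0$. Then $\Delta_{11}=0$, and measurements 2–7 show that $\Delta_{22},\Delta_{12},\Delta_{23},\Delta_{14},\Delta_{24},\Delta_{34}$ vanish. Next (15) gives $\Delta_{13}=\Delta_{33}=0$, and the first measurement gives $\Delta_{44}=0$. This contradicts $\Delta\neq0$. Hence $a\ne0$, which proves (d) when $\phi\le0$, since then $S\preceq0$.

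If $\phi>0$, we are in Case I. By (2) and (16), the entries $\Delta_{12},\Delta_{22},\Delta_{14},\Delta_{24}$ are $O(\|a\|/M)$. Using $XBk=\Delta k$ and $X_{22}\ge\delta/(4M)$,

$$k^\top BXBk=\frac{(\Delta_{14}-\sigma\Delta_{24})^2}{X_{44}}+\frac{(\Delta_{12}-\sigma\Delta_{22})^2}{X_{22}}=O(\|a\|^2/M).$$

By (11), $2\langle S,BXB\rangle\le2\mu\phi\,k^\top BXBk<\|a\|^2$ for large $M$.

### B.5 Minimizers at fixed scale

Let $g\in[12\delta,1-12\delta]$, and put $\rho=1-6\delta-g\in[6\delta,1-18\delta]$. Consider the positive semidefinite matrix whose only nonzero entries are

$$X_{11}=2M^{-1/4},\qquad X_{12}=X_{21}=2/M,\qquad X_{22}=2M^{-7/4},\qquad X_{44}=g-X_{11}-X_{22}.$$

Its residual is $(\rho,\delta,0,\theta,0,0,0)+o(1)$. A global minimizer therefore has

$$\|r\|^2\le\rho^2+1.1\,\delta^2<1 .$$

By (8), it also has $r_1\ge\rho+6\delta p$. Hence $r_4^2\le1.1\,\delta^2$ and $p\le\delta/(10\rho)$. Both $\rho$ and $g$ are at least $6\delta$ and their sum is at least $7/8$, so $\rho g\ge2\delta$ and $p\le g/20$. Equation (8) also gives $X_{22}+X_{33}\le1/M$, so $X_{44}>\varepsilon/4$. Together with $r_1\ge6\delta$, this shows that $X\in\Omega$.

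A minimizer satisfies $SX=0$. We may thus apply the first part of B.1 with $v=r/\|r\|$ and $\nu=\mu/\|r\|$. It shows that $X$ is block diagonal and that $\mu=r_1\ge6\delta$. The lower right $2\times2$ minor of (9) is

$$M^2\nu^2\big(1-r_2/\mu-\beta^2r_4^2/\mu^2\big),$$

which is positive because $r_2\le\delta$ and $r_4^2\le1.1\,\delta^2$. So $\operatorname{rank}H'\ge2$, whence $\operatorname{rank}X'\le1$ and $(X,v,\nu)$ is a rest state. ∎

## C Remaining Proofs for Section 2

From here on $M$ is fixed, and constants in $O(\cdot)$ may depend on it.

### C.1 Proof of Lemma 2.6

If the lemma fails, there are $\kappa_j\to0$, problems converging to (2), and points $(W_j,g_j)$ in the corresponding tubes at which the same assertion fails. The residuals are nonzero, since $\mu>0$. Pass to a subsequence along which $(W_j,g_j)$, $r/\|r\|$ and $\mu/\|r\|$ converge, with limits $(W,g)$, $v$ and $\nu$.

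The tube inequalities give $X\in\Omega$, $\tau(W)=0$ and $(\mathcal A^*v-\nu I)W=0$. So the limit is a rest state. As $\nu>0$, we get $r/\mu\to\pi$ and $S/\mu\to Y$. By Lemma 2.5(a)–(c), assertions (a)–(c) hold for large $j$. It remains to exclude a failure of (d).

Write $D=SW$ and $E=D/\|D\|_F$. Along (1),

$$\dot S=-\mathcal A^*\mathcal A(\dot X)-\dot\mu I,\qquad\mathcal A(\dot X)=c\mu\,\mathcal A(WW^\top)+4g^2\mathcal A(DW^\top).$$

Since $\langle D,W\rangle=0$, it follows that

$$\frac{d}{dt}\log\Psi=-4g^2\|\mathcal A(EW^\top)\|^2+2g\langle S,EE^\top\rangle-\frac c\Psi\big\langle\mathcal A(WW^\top),\mathcal A(EW^\top)\big\rangle-\frac{\dot\mu}\mu. \tag{17}$$

Along our sequence, $c/\Psi\le2\kappa_j$. Since $\mu$ is a polynomial in $(W,g)$, we also have $\dot\mu=O(\|D\|_F+c\mu)=O(\kappa_j\mu)$. The last two terms of (17) thus tend to zero.

Let $\widetilde W_j$ be a best rank-two approximation of $W_j$. The limit $W$ has rank two and $\tau(W_j)\le\kappa_j^2$, so $W_j-\widetilde W_j=O(\kappa_j^2)$. We have $E_j=B_jW_j$, where $B_j=S_j/\|D_j\|_F$ is symmetric and $O(1/\kappa_j)$. Hence $E_j-B_j\widetilde W_j\to0$.

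The space $\{B\widetilde W:B=B^\top\}$ has dimension seven for every $\widetilde W$ of rank two, so it varies continuously with such $\widetilde W$. Along a further subsequence, therefore, $E_j\to BW$ for a symmetric $B$ with $\|BW\|_F=1$. Then (17) converges to

$$-\|\mathcal A(BX+XB)\|^2+2\langle S,BXB\rangle,$$

which is negative by Lemma 2.5(d). So (d) holds for large $j$, a contradiction. ∎

### C.2 Proof of Theorem 2.7, Part I

Choose an open neighborhood $\mathcal N$ of problem (2), of radius at most $\kappa$, in which the following hold.

1. $\|x\|^2\le2$, and $[\varepsilon\|x\|^2,(1-\varepsilon)\|x\|^2]\subset(3\varepsilon/4,1-3\varepsilon/4)$.
2. $x^\top Xx\le\|x\|^4/K$ whenever $X\succeq0$, $\operatorname{tr}X\le\bar g$ and $X_{11}\le1/(2K)$.
3. For $g\in[3\varepsilon/4,1-3\varepsilon/4]$, every global minimizer of $f(\cdot,g)$ strictly satisfies (3), (4), $\mu>0$, $\Psi\le\kappa$ and $\tau\le\kappa^2$.

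The first two hold when $x$ is near $e_1$. For the third, any limit of minimizers for problems tending to (2) is a minimizer for (2). By Lemma 2.5 that limit satisfies all these inequalities strictly, so compactness gives the claim.

For problem (2), take $\pi^*=(\frac12,0,0,\pi_4^*,0,0,0)$, with $\pi_4^*\in(0,1/\theta)$ chosen so that $\langle\pi^*,y\rangle=1$. Then

$$\mathcal A^*\pi^*-I=0\ \oplus\ \begin{pmatrix}-\frac{M+1}2&M\beta\pi_4^*\\[2pt] M\beta\pi_4^*&-\frac{M+1}2\end{pmatrix}\ \oplus\ \big(-\tfrac12\big).$$

Since $\beta\le\theta/2$, this matrix annihilates $e_1$ and has three negative eigenvalues.

Add $\zeta X_{13}$ to the second measurement, with $\zeta\ne0$ small enough to remain in $\mathcal N$. This changes neither $y$ nor $\mathcal A^*\pi^*$, and it makes the map

$$\pi\mapsto(\mathcal A^*\pi)e_1=\big(\langle\pi,y\rangle,\ M\pi_3/2,\ \zeta\pi_2/2,\ M\pi_5/2\big)$$

surjective. For every problem in a small open ball $\mathcal U\subset\mathcal N$ around the modified one, we can therefore solve $(\mathcal A^*\pi)x=x$ with $\pi$ close to $\pi^*$. Then $I-\mathcal A^*\pi$ is positive semidefinite, with kernel spanned by $x$. Every interpolant $X\succeq0$ satisfies

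$$\operatorname{tr}X=\|x\|^2+\langle I-\mathcal A^*\pi,X\rangle\ge\|x\|^2,$$

with equality only for $X=xx^\top$. ∎

### C.3 Proof of Theorem 2.7, Part II

**Entering the tube.** By Lemma 2.2 and properties 1 and 3, there is a time $t_0>0$ at which the flow with $c\equiv0$ satisfies the tube inequalities strictly. By Grönwall's inequality, the same holds for every schedule bounded by a small enough $\bar c$, and moreover $g_{t_0}<1-3\varepsilon/4$. We also require

$$\bar c\le\min\Big\{\frac{\kappa^2}2,\ \frac{\varepsilon}{8(t_0+1)}\Big\}. \tag{18}$$

The same $t_0$ and $\bar c$ work for nearby $(\mathcal A,x,W_0,g_0)$. This gives the uniformity on compact sets.

**The only possible exit.** In the tube, $g$ is nondecreasing and $\|r\|$ is nonincreasing, so (3) stays strict. By Lemma 2.6(a) and (d), so do (4) and $\Psi\le\kappa$. Points with $r=0$ are equilibria and cannot be reached in finite time, so $\mu\ge\|r\|/C$ stays positive. The flow thus remains in $\mathcal T$ as long as $\tau(W_t)<\kappa^2$.

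**Decay of $\tau$.** Let $T$ be the first time after $t_0$ at which $g=1-\varepsilon/2$. Before $T$, Lemma 2.6(b) gives $\Lambda(2gS)\le-\varepsilon\delta M$. So $\tau$ decreases and the flow stays in the tube. During this period $\mu\ge\theta/(4C)$, by Lemma 2.6(a) and (c). Admissible schedules have infinite integral, so $T$ is finite.

Since $\mu\le2$ and $g$ rises by at least $\varepsilon/4$, we have $\int_{t_0}^Tc_t\,dt\ge\varepsilon/8$. With (18), this gives $T-t_0\ge T/2$. Lemma 2.3 now yields

$$\tau(W_T)\le\tau(W_{t_0})\,e^{-\varepsilon\delta MT/2}. \tag{19}$$

**Regrowth of $\tau$.** Admissibility gives $c_t\le c_T(T/t)^\alpha$ for $t\le T$, and the reverse inequality for $t\ge T$. The first implies $c_TT/(1-\alpha)\ge\varepsilon/8$. The second then implies

$$\int_T^tc_u\,du\ge\frac\varepsilon8\big((t/T)^{1-\alpha}-1\big). \tag{20}$$

In the tube, (1) gives $\dot f\le-c_t\|r\|^2/C^2$, and hence

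$$\|r(t)\|\le\exp\Big(-C^{-2}\int_T^tc_u\,du\Big).$$

By (20), $\int_T^t\|r(u)\|\,du\le JT$ up to the exit time. Lemma 2.6(a) gives $\Lambda(2gS)\le4\bar gC\|r\|$. Combining these bounds with (19) and (5),

$$\tau(W_t)\le\tau(W_{t_0})\exp\Big(-\frac{\varepsilon\delta MT}2+4\bar gCJT\Big)\le\tau(W_{t_0})<\kappa^2 .$$

So the flow never leaves the tube.

**The limit.** We have shown that $\|r(t)\|$ tends to zero and is integrable. Since $\|\dot W\|_F\le4\bar g\|r\|$ and $g$ is monotone and bounded, the flow converges to an interpolant. Lemma 2.6(c) gives $g_\infty\ge2K\ge Kg^*$. Lemma 2.6(a) and property 2 give the last inequality in (6). ∎

### C.4 Proof of Corollary 2.8

Take a ball with compact closure in $\mathcal U$, and let $\bar c$ be uniform over this ball and the given initializations. Replace $(x,g)$ by $(\lambda x,\lambda^2g)$. In the time variable $u=\lambda^4t$, the flow (1) for the new problem is the flow for the old one with schedule $\lambda^{-4}c_{u/\lambda^4}$. This schedule is admissible, and it is bounded by $\bar c$ once $\lambda^4\ge c_{\max}/\bar c$. Both Part I and (6) are invariant under the rescaling. ∎

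## D Proof of Theorem 3.1

Take $t_0$ from C.3, and let $n_0=\lceil t_0/\eta\rceil$ with $\eta\le1$. As $\eta,\bar c\to0$, both algorithms approximate the fixed-scale flow on $[0,t_0+1]$, uniformly over schedules bounded by $\bar c$. We may therefore assume that (18) holds, that iterate $n_0$ lies in $\mathcal T$ with $g_{n_0}<1-3\varepsilon/4$, and, for WN, that $\|V_{n_0}\|_F^2\le3/2$.

We show by induction that all later iterates lie in $\mathcal T$ and have $\eta/2\le\eta_n\le\eta$. The constants below do not depend on $n$ or on the schedule, and $\bar\eta$ is taken small in terms of them.

**One step.** Let $F=(2gSW,c'\mu)$ be the vector field (1) at iterate $n$, with ratio $c'=\gamma_n/\eta_n\le\kappa^2$. In the tube $F=O(\mu_n)$, and the increment in (7) equals $\eta_nF+O(\eta^2\mu_n^2)$. The slack in Lemma 2.6(a) shows that (4) holds at the next iterate.

Both $SW$ and $\mu$ are polynomials in $(W,g)$. Each changes by $\eta_n$ times its derivative along $F$, with error $O(\eta^2\mu_n^2)$, and these derivatives are $O(\mu_n)$. Dividing by $\mu_n$ gives

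$$\mu_{n+1}=\mu_n(1+O(\eta))>0,\qquad\Psi_{n+1}^2=\Psi_n^2+\eta_n\,\partial_F(\Psi^2)+O(\eta^2),$$

where $\partial_F(\Psi^2)=O(1)$. If $\Psi_n\le\kappa/2$, then $\Psi_{n+1}\le\kappa$. Otherwise Lemma 2.6(d) gives $\partial_F(\Psi^2)\le-\kappa^3/2$, so $\Psi_{n+1}\le\Psi_n$.

Taylor expansion of $f(V/\|V\|_F,g)$ at $(W_n,g_n)$ has remainder $O(\eta^2\|S_nW_n\|_F^2+\gamma_n^2\mu_n^2)$. Hence

$$f_{n+1}\le f_n-2\eta_ng_n^2\|S_nW_n\|_F^2-\tfrac12\gamma_n\mu_n^2. \tag{21}$$

As $g_{n+1}\ge g_n$, condition (3) is preserved. Moreover, each step multiplies $\|r\|$ by at most $\exp(-\gamma_n/2C^2)$.

For rPGD the bounds on $\eta_{n+1}$ follow from its formula, since $g\mu$ is positive and bounded. For WN, each step multiplies $\|V\|_F^2$ by $1+4\eta_n^2g_n^2\|S_nW_n\|_F^2$. Summing (21) and using $f_{n_0}\le1/2$ gives $1\le\|V_{n+1}\|_F^2\le\frac32e^\eta\le2$, as required.

**The bound on $\tau$.** The denominator in (7) is at least one, so Lemma 2.3 gives

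$$\tau(W_{n+1})\le e^{2\eta_ng_n\Lambda(S_n)}\,\tau(W_n).$$

Let $n_1$ be the first index after $n_0$ with $g_{n_1}\ge1-\varepsilon/2$, and put $T=n_1\eta$. Each step with $n_0\le n<n_1$ multiplies $\tau$ by at most $e^{-\eta\varepsilon\delta M/2}$. As in C.3, $n_1$ is finite, $\sum_{n_0\le n<n_1}\gamma_n\ge\varepsilon/8$, and $T-n_0\eta\ge T/2$.

Comparing sums of the nonincreasing function $t^{-\alpha}$ with its integrals, we again obtain $c_TT/(1-\alpha)\ge\varepsilon/8$ and

$$\sum_{n_1\le j<n}\gamma_j\ge\frac\varepsilon8\big((n\eta/T)^{1-\alpha}-1\big).$$

The residuals therefore satisfy $\sum_{n_1\le j\le n}\eta\|r^{(j)}\|\le\eta+JT\le(J+1)T$. By (5), for $n\ge n_1$,

$$\tau(W_{n+1})\le\tau(W_{n_0})\exp\Big(-\frac{\varepsilon\delta MT}4+4\bar gC(J+1)T\Big)\le\kappa^2 .$$

This closes the induction. The increments are $O(\eta\|r^{(n)}\|)$ and hence summable, so the iterates converge to an interpolant. The inequalities in (6) follow as in C.3. ∎
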